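# Optimal Selection and Estimation in Noisy Grid Search

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** An objective function is simulated $n$ times, independently, at each of $m$ grid points. The noise distribution is unknown and varies from point to point. We ask how well these data can be used, taking the best $k$ grid points as the benchmark. For non-negative output with finite mean, and $\log(m/k)$ large relative to $\log\log n$, we find the smallest attainable regret to within a factor $1+\epsilon$, for every output distribution at the good points and the least favorable one elsewhere. A single rule, with no tuning parameter, attains it. For noise of either sign under a known tail bound (Gaussian, exponential, or stable of index above one, for example), we find the minimax orders of the regret and of the error in the maximal value, when $\log(m/k)$ lies between $\log 8$ and a small multiple of $n$. In the critical case $\log m\asymp n$, where the largest sample mean is in general inconsistent, the latter error has order $(\log(m/k)/n)^2$.

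*Key words and phrases.* Simulation, optimization, grid search, selection, heavy tails, minimax rates.

## 1. INTRODUCTION

An engineer who must set the buffer sizes of a production line will often list the candidate designs, simulate each of them several times, and adopt the one with the best average throughput. When the list is long, the winner may simply be the design with the noisiest output. Our subject is how much of this difficulty lies in the data, and how much is caused by the decision to compare averages.

Let $\alpha$ be the objective and $\theta_1,\dots,\theta_m$ the grid. The output at $\theta_i$ has an unknown law $P_i$ with mean $\alpha_i=\alpha(\theta_i)$. We observe replications $X_{i1},\dots,X_{in}$ from each $P_i$, and all $mn$ observations are independent. A *procedure* is any function of these data, possibly randomized. Write $\alpha_{(1)}\ge\dots\ge\alpha_{(m)}$ for the ordered means. As in ordinal optimization [HSV92], we compete with the best $k$ points: the *regret* of a selected index $I$ is $\alpha_{(k)}-\alpha_I$. Throughout,
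$$\lambda=\log(m/k).$$
No modulus of continuity is assumed for $\alpha$. Continuity alone places no restriction on $\alpha_1,\dots,\alpha_m$.

Ensor and Glynn [EG97], following Devroye [Dev78], described the failure of the largest sample mean. With Gaussian noise of standard deviation $\sigma(\theta)$ and $\log m/n\to c$, it converges to $\max_\theta[\alpha(\theta)+\sqrt{2c}\,\sigma(\theta)]$. With stable noise of index $\nu\in(1,2)$, it fails once $m$ has order $n^{\nu-1}$. The critical case $\log m\asymp n$ occurs, for instance, on a two-level lattice whose dimension is comparable to $n$. Later analyses of search by averaging include [DK02], [CG13] and [ZS26].

Robust estimators of a mean deal with heavy tails [BCL13], [VZ26]. Under a variance bound, however, estimating all $m$ means still costs $\sqrt{\log m/n}$ when $\log m\le n$ [ACH+26]. Discarding all but $O(m/k)$ random points improves the regret to order $\sqrt{\lambda/n}$. In this approach a large grid is a liability.

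We show that a large grid is an asset, and determine by how much. Our main result, Theorem 2.1, concerns non-negative output with finite mean and requires $\lambda\gg\log\log n$. It gives the optimal regret, with its exact constant, for each law at the good points. The optimal rule multiplies the replications instead of adding them, and knows nothing about $k$ or the $P_i$. For a fixed law of finite variance, in the critical case with $\lambda=o(n)$, the regret has order $\lambda/n$. Theorems 3.1 and 4.1 assume a known two-sided tail bound and $\log 8\le\lambda\le c_0n$. They give, up to constants, the minimax regret and the minimax error in the maximal value.

Some special cases have known counterparts. For $k=1$ our formula is the relative-entropy robust mean of [VEK21]. Its subcritical limit under finite variance agrees with the Gaussian discovery boundary of [CS17]. Estimation of a maximum under *known* Gaussian noise is studied in [GT04], [BKY21] and [WBH+22].

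We also borrow several tools. Products of the kind used below appear in online learning [CMS07] and in confidence bounds by betting [WR24]. Certifying a randomly selected index is related to [BF07]. Our exponent $J$ is Hoeffding's testing exponent [Hoe65], which enters through a random energy model [Der81]. Section 4 uses moment estimation and Chebyshev moment matching as in [TKV17] and [WY19]. The gain there parallels that of the Lanczos method over the power method [KW92].

Non-negative output is treated in Section 2, and noise of either sign in Section 3. Section 4 turns from the choice of a point to the maximal value.

## 2. GRID SEARCH WITH NON-NEGATIVE OUTPUT

Throughput, yield and availability cannot be negative. This is essentially all that we assume in this section.

**A1.** Each $P_i$ is concentrated on $[0,\infty)$ and has a finite mean.

The *product rule* is defined as follows. Put $h=\log(16n)$ and $\Omega=\{e^{j/h}: j\in\mathbb Z,\ |j|\le 2h^2\}$, so that $|\Omega|\le5h^2$. For $\omega\in\Omega$ and $t>0$, let
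$$W_i(\omega,t)=\prod_{j=1}^n\frac{\omega+X_{ij}/t}{\omega+1},$$
and let $T_\omega$ be the root of $\sum_iW_i(\omega,t)=mh^3$. Take the $\omega$ with the largest root, call this root $\hat T$, and select $\hat I=i$ with probability proportional to $W_i(\omega,\hat T)$. If all outputs vanish, put $\hat T=0$ and select any point.

Next let $X$ have a law $P$ on $[0,\infty)$ with mean $\mu\in(0,\infty)$. Set
$$\phi_\gamma=1-\gamma+\gamma X/\mu,\qquad \psi_\gamma(\beta)=\log \mathrm E\phi_\gamma^\beta .$$
For $a>0$ and $r\ge0$, define
$$J(\gamma,r)=\sup_{0<\beta\le1}\frac{-\psi_\gamma(\beta)-(1-\beta)r}{\beta},\qquad
D_P(a,r)=\inf_{0<\gamma<1}\frac\mu\gamma\Big(1-e^{-a-J(\gamma,r)}\Big).$$
Then $J\ge0$ and $\mu(1-e^{-a})\le D_P\le\mu$. Multiplying $X$ by a constant multiplies $D_P$ by that constant. Put $D_P=0$ if $\mu=0$.

**THEOREM 2.1.** *For each $\epsilon\in(0,1)$ there is a constant $C$, depending only on $\epsilon$, with the following property. Suppose that $\lambda\ge C\log\log(16n)$, and put $a=\lambda/n$ and $r=(\log k)/n$.*

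i.) *Assume A1. If at least $k$ grid points satisfy $\alpha_i-(1+\epsilon)D_{P_i}(a,r)\ge t$, then the product rule has $\mathrm P(\alpha_{\hat I}\ge t)\ge1-\epsilon$.*

ii.) *For every law $P$ on $[0,\infty)$ with mean $\mu\in(0,\infty)$, there is a law $Q$ on $[0,\infty)$, with mean at most $\mu-(1-\epsilon)D_P(a,r)$, such that the following holds. For every procedure, even one that knows $P$, $Q$ and $k$, there is an arrangement of $k$ points with law $P$ and $m-k$ points with law $Q$ in which a point with law $Q$ is selected with probability at least $1-\epsilon$.*

Thus, when $k$ points have law $P$, the shortfall from $\mu$ that can be guaranteed is $D_P(a,r)$, to within a factor $1\pm\epsilon$. Part i.) holds however heavy the tails at the other points may be. Since $C$ does not depend on the laws, these may vary with $n$. For a fixed law of finite variance, the three regimes of [EG97] take the following form.

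**COROLLARY 2.1.** *Let $P$, on $[0,\infty)$, have mean $\mu$ and variance $\sigma^2\in(0,\infty)$. Let $n\to\infty$ with $k<m$ and $\lambda/n\to0$, and write $D=D_P(\lambda/n,(\log k)/n)$.*

i.) *If $\log m/n\to0$, then $D\sim\sigma\big(\sqrt{2\log m}-\sqrt{2\log k}\,\big)/\sqrt n$.*

ii.) *If $\log m/n\to c\in(0,\infty)$, then $D\sim\mu\lambda/(\gamma_cn)$, where $\gamma_c$ is the largest $\gamma\le1$ with $\mathrm E\phi_\gamma\log\phi_\gamma\le c$.*

iii.) *If $\log m/n\to\infty$, then $D\sim\mu\lambda/n$.*

For a given proportion $k/m$, the optimal regret therefore decreases as the grid grows. It reaches the order $\lambda/n$ in the very regime where the sample mean breaks down.

We prepare the proof with four propositions. The first two are used again in Section 3.

**PROPOSITION 2.1.** *Let $W_i(t)$ be positive random functions and $N$ a constant. Let $T$ satisfy $\sum_iW_i(T)=mN$, and select $I=i$ with probability $W_i(T)/(mN)$. If $\mathrm E\sup_{t>\alpha_i+\delta}W_i(t)\le K$ for all $i$, then $\mathrm P(\alpha_I<T-\delta)\le K/N$.*

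PROOF. The probability equals $(mN)^{-1}\sum_i\mathrm E[W_i(T);\,T>\alpha_i+\delta]$. □

**PROPOSITION 2.2.** *Let $P\ll Q$, let $L=dP^n/dQ^n$, and let $k<m$. Write $\mathrm P_G$ for the model with law $P$ at the points of $G$ and law $Q$ elsewhere. For every procedure and every $B>0$, some set $G$ of size $k$ satisfies*
$$\mathrm P_G(I\in G)\le kP^n(L>B)+\frac{Bk}{m-k}.$$

PROOF. Let $L_i$ be $L$ evaluated at the data from point $i$. For $i\in G$,
$$\mathrm P_G(I=i,\ L_i\le B)\le B\,\mathrm P_{G\setminus\{i\}}(I=i).$$
Summed over all $G$ of size $k$ and all $i\in G$, the right side is at most $B\binom m{k-1}$. Divide by $\binom mk$, and add the probability that $L_i>B$ for some $i\in G$. □

We record three elementary facts. The function $\gamma\mapsto-\psi_\gamma(\beta)$ is convex, non-negative, and zero at $\gamma=0$. Hence $J$ is non-decreasing in $\gamma$, and
$$J(\vartheta\gamma,\vartheta r)\le\vartheta J(\gamma,r),\qquad 0<\vartheta\le1. \tag{2.1}$$
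By concavity,
$$1-e^{-Ax}\le A(1-e^{-x}),\qquad A\ge1,\ x\ge0. \tag{2.2}$$
Finally, let $g(y)=e^{-y}-1+y$. For $b\ge0$, $y\le b$ and $0\le\beta\le1$,
$$y^2\le(2+b)g(y),\qquad g(\beta y)\le\beta^2(2+b)g(y). \tag{2.3}$$
This follows from the power series of $g$ when $y\le0$, and from $y^2/(2+y)\le g(y)\le y^2/2$ when $y>0$.

**PROPOSITION 2.3.** *For each $\epsilon>0$ there is $\kappa>0$, independent of $P$, such that $D_P(a',r')\le(1+\epsilon)D_P(a,r)$ whenever $a'\le(1+\kappa)a$ and $r'\ge r-\kappa a$.*

PROOF. Fix a small $\eta>0$, and set $b=\log(1/\eta)$, $\beta=\eta/(2+b)$ and $\kappa=\eta^2\beta$. By (2.2), replacing $a$ by $a'$ costs at most a factor $1+\kappa$. Note that $J$ and $D_P$ are non-increasing in $r$. If $r>\eta\beta a$, then $r'\ge(1-\eta)r$, and (2.1) gives $D_P(a,r')\le D_P(a,r)/(1-\eta)$.

Suppose instead that $r\le\eta\beta a$. Given $\gamma$, put $\gamma'=(1-\eta)\gamma$ and $y=-\log\phi_{\gamma'}\le b$. Since $\mathrm Ee^{-y}=1$, the number $K=\mathrm Ey$ equals $\mathrm Eg(y)$. By (2.3),
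$$\mathrm Ee^{-\beta y}=1-\beta K+\mathrm Eg(\beta y)\le1-(1-\eta)\beta K .$$
It follows that $J(\gamma,r)\ge J(\gamma',r)\ge(1-\eta)K-\eta a$. Jensen's inequality gives $J(\gamma',0)\le K$, and so
$$a+J(\gamma,r)\ge(1-\eta)\big(a+J(\gamma',0)\big).$$
By (2.2), $D_P(a,r')\le D_P(a,0)\le(1-\eta)^{-2}D_P(a,r)$. Now take $\eta$ small enough. □

The next proposition is the main estimate. It bounds a sum of random products from below, with constants that do not depend on the distributions.

**PROPOSITION 2.4.** *For $\eta\in(0,1/2)$ there are $k_0,C_0>0$, depending only on $\eta$, such that the following holds when $k=1$ or $k\ge k_0$. Let $V_1,\dots,V_k$ be independent, where $V_i$ is a product of $n$ independent copies of $\phi_{\gamma_i}$ formed from $P_i$, and $\gamma_i\le1-\eta$. Let $J_i=J(\gamma_i,(1-\eta)(\log k)/n)$, computed from $P_i$. Then*
$$\mathrm P\Big(\frac1k\sum_{i=1}^kV_i\,e^{(1+\eta)nJ_i}\ge e^{-C_0}\Big)\ge1-\eta .$$

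PROOF. Consider one index and suppress it. Put $b=\log(1/\eta)$ and $r_0=(1-\eta)(\log k)/n$. Define probability laws by $d\widetilde P=\phi\,dP$ and $dR=\phi^\beta e^{-\psi(\beta)}dP$, where $0\le\beta<1$. Their relative entropies are
$$\mathrm{KL}(R\|P)=\beta\psi'(\beta)-\psi(\beta),\qquad K:=\mathrm{KL}(R\|\widetilde P)=-(1-\beta)\psi'(\beta)-\psi(\beta).$$
We can choose $\beta$ so that
$$\mathrm{KL}(R\|P)\le r_0,\qquad K\le J+1/n. \tag{2.4}$$
If $r_0=0$, take $\beta=0$; then $K=-\psi'(0)\le J$. If $r_0>0$ and $\mathrm{KL}(R\|P)=r_0$ for some $\beta$, take that $\beta$; then $K=(-\psi(\beta)-(1-\beta)r_0)/\beta\le J$. Otherwise the first inequality of (2.4) holds for all $\beta<1$, by continuity, and $K\le(1-\beta)b-\psi(\beta)\to0$ as $\beta\uparrow1$.

Because $\phi\ge\eta$, the variable $y=\log(dR/d\widetilde P)$ is at most $b$. Also $\mathrm E_Re^{-y}=1$, so (2.3) gives $\mathrm E_Ry^2\le(2+b)K$. Let $S$ be the sum of $y$ over the $n$ replications, and put
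$$x=(1+\eta)(nJ+1)+(2+b)/\eta^2 .$$
Then $x-nK\ge\eta nK+(2+b)/\eta^2\ge2\sqrt{(2+b)nK/\eta}$. Chebyshev's inequality yields $R^n(S>x)\le\eta/4$. When $k=1$ we have $R=P$ and $S=-\log V$, and the proof is complete.

For large $k$, choose $\tau>0$ with
$$P^n(V>\tau)\le\frac4{\eta k}\le P^n(V\ge\tau).$$
For any event $E$, the data-processing inequality gives $R^n(E)\log(1/P^n(E))\le nr_0+\log2$. Hence $R^n(V>\tau)\le1-\eta/2$ once $k\ge k_0$. Consequently
$$v:=\mathrm E\min(V,\tau)\ge\widetilde P^n(V\le\tau)\ge e^{-x}R^n(V\le\tau,\ S\le x)\ge\frac\eta4e^{-x}.$$
Also $v\ge4\tau/(\eta k)$.

Restore the index. The variables $U_i=\min(V_i,\tau_i)/v_i$ have mean one and lie in $[0,\eta k/4]$. Their average has variance at most $\eta/4$, so it is at least $1/2$ with probability at least $1-\eta$. Since $V_ie^{x_i}\ge\eta U_i/4$, the result follows. □

PROOF OF THEOREM 2.1. We begin with i.), and may suppose that $t>0$. Let $G$ consist of $k$ points satisfying the hypothesis, and write $D_i=D_{P_i}(a,r)$. For $i\in G$,
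$$\alpha_i(1-e^{-a})\le D_i<\alpha_i/(1+\epsilon).$$
This forces $a\le\log(2/\epsilon)$. Since $\lambda\ge C$, we may therefore assume that $n$ is as large as we please.

Apply Proposition 2.1 to each $\omega$, with $\delta=0$, $K=1$ and $N=h^3$. This gives $\mathrm P(\alpha_{\hat I}<\hat T)\le5/h\le\epsilon/2$. It remains to find $\omega\in\Omega$ such that
$$\mathrm P\Big(\sum_{i\in G}W_i(\omega,t)\ge mh^3\Big)\ge1-\epsilon/2, \tag{2.5}$$
since $\hat T\ge t$ on this event. Scaling down the outputs at a point can only decrease the sum. In proving (2.5), we may thus assume that $\alpha_i-(1+\epsilon/2)D_i=t$ for $i\in G$. Then $t\le\alpha_i\le4t/\epsilon$.

Take $\eta=\epsilon/20$ in Proposition 2.4. Let $k'=\lceil k/(5h^2)\rceil$ if this is at least $k_0$, and let $k'=1$ otherwise. Put
$$r'=\frac{\log k'}n,\qquad a'=\frac{\log(m/k')+3\log h+C_0}{n}.$$
These differ from $r$ and $a$ by at most a constant (depending on $\epsilon$) times $(\log h)/n$, while $a\ge C(\log h)/n$. For large $C$, Proposition 2.3 therefore provides $\gamma_i^0\in(0,1)$ with
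$$\frac{\alpha_i}{\gamma_i^0}\Big(1-e^{-a'-J(\gamma_i^0,r')}\Big)\le(1+2\eta)D_i\le\alpha_i. \tag{2.6}$$
In particular, $\gamma_i^0\ge1-e^{-a'}\ge1/(2n)$.

As $\gamma$ runs through $[(1-2\eta)\gamma_i^0,(1-\eta)\gamma_i^0]$, the number $(\alpha_i/t)(1/\gamma-1)$ fills a subinterval of $[\eta,16n/\epsilon]$ whose endpoints have ratio at least $1+\eta$. For large $n$ this interval meets $\Omega$. Choose a corresponding $\gamma_i$. By the pigeonhole principle, $k'$ points of $G$ lead to the same $\omega$.

For these points put $z=\omega t$. Then $\alpha_i/\gamma_i=\alpha_i+z$, and
$$W_i(\omega,t)=V_i\Big(\frac{\alpha_i+z}{t+z}\Big)^n,$$
with $V_i$ as in Proposition 2.4. By (2.1), $J_i:=J(\gamma_i,(1-\eta)r')\le J(\gamma_i^0,r')$. Hence (2.2) and (2.6) give
$$(\alpha_i+z)\Big(1-e^{-a'-(1+\eta)J_i}\Big)\le\frac{(1+\eta)(1+2\eta)}{1-2\eta}D_i\le\alpha_i-t .$$
Rearranging shows that $W_i(\omega,t)\ge e^{na'}V_ie^{(1+\eta)nJ_i}$. By Proposition 2.4, with probability at least $1-\eta$ these $k'$ weights sum to at least $k'e^{na'-C_0}=mh^3$. This proves (2.5).

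For ii.), put $\delta=n^{-1}\log(4/\epsilon)$ and
$$r_1=r+\delta,\qquad a_1=a-2\delta,\qquad a_2=a-\delta,\qquad t=\mu-(1-\epsilon)D_P(a,r).$$
For large $C$ we have $a_1>0$, and Proposition 2.3 gives $\mu-D_P(a_1,r_1)<t$. Write $\|Y\|_\beta=(\mathrm EY^\beta)^{1/\beta}$. The substitutions $z=\mu(1/\gamma-1)$ and $u=1/\beta$ show that
$$\mu-D_P(a_1,r_1)=\sup_{z>0}\inf_{u\ge1}F(z,u),\qquad F(z,u)=e^{r_1(u-1)-a_1}\|X+z\|_{1/u}-z .$$
Choose $z_0>0$ so that this supremum is less than $t-z_0$.

The function $F$ is continuous. It is concave in $z$ by the reverse Minkowski inequality, and convex in $u$ because $\log\|X+z\|_{1/u}$ is convex. Moreover, $F(z,1)\to-\infty$ as $z\to\infty$. By compactness, there is $U<\infty$ with $\min_{1\le u\le U}F(z,u)<t-z_0$ for all $z\ge z_0$. The minimax theorem [Sio58] permits the interchange of supremum and infimum for a continuous concave–convex function on a product of convex sets, one of which is compact. So a single $u$ satisfies $F(z,u)\le t-z_0$ for all $z\ge z_0$. Since $\|X+z\|_{1/u}\ge z$, this $u$ has $e^{r_1(u-1)-a_1}\le1$.

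Now replace $a_1$ by $a_2$ and increase $u$ slightly. We obtain $\beta=1/u\in(0,1)$ and $A=e^{r_1(u-1)-a_2}<1$ such that
$$f(z):=A\|X+z\|_\beta-z\le t-z_0,\qquad z\ge z_0 .$$
Since $f(z)\to-\infty$, it has a maximizer $z$ on $[z_0,\infty)$. Put
$$w(x)=A\Big(\frac{x+z}{\|X+z\|_\beta}\Big)^{\beta-1}.$$
Then $\mathrm Ew(X)-1=f'(z)\le0$, with equality unless $z=z_0$. Let $Q$ be the measure $w\,dP$ together with an atom of mass $1-\mathrm Ew(X)$ at zero. Its mean is
$$A\|X+z\|_\beta-z\,\mathrm Ew(X)=f(z)+z\big(1-\mathrm Ew(X)\big)\le t .$$

Furthermore $dP/dQ\le1/w$, and for $s=1/(u-1)$ we have $\mathrm Ew(X)^{-s}=A^{-s}=e^{sa_2-r_1}$. Markov's inequality gives
$$P^n(L>e^{na_2})\le e^{-nr_1}=\frac{\epsilon}{4k}.$$
Apply Proposition 2.2 with $B=e^{na_2}=\epsilon m/(4k)$. As $k\le m/2$, there is an arrangement in which a point with law $P$ is selected with probability at most $\epsilon/4+\epsilon/2$. □

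PROOF OF COROLLARY 2.1. Put $Y=\gamma(X/\mu-1)\ge-\gamma$ and $w=\gamma\sigma/(\sqrt2\mu)$. By Taylor's formula,
$$1-\mathrm E\phi_\gamma^\beta=\beta(1-\beta)\,\mathrm E\Big[Y^2\int_0^1(1-v)(1+vY)^{\beta-2}dv\Big].$$
Dominated convergence gives $-\psi_\gamma(\beta)\sim\beta(1-\beta)w^2$ as $\gamma\to0$, uniformly in $\beta\in(0,1)$. Hence $J(\gamma,r)=((1+o(1))w-\sqrt r\,)_+^2$, uniformly in $r$. In case i.), values of $\gamma$ bounded away from zero keep $J$ bounded away from zero, and can be ignored. Thus
$$D\sim\inf_{w>0}\frac{\sigma}{\sqrt2\,w}\big(a+(w-\sqrt r\,)_+^2\big)=\sqrt2\,\sigma\big(\sqrt{a+r}-\sqrt r\,\big).$$

In the other cases $r\to c\in(0,\infty]$; put $\gamma_\infty=1$. By convexity of $\psi_\gamma$, we have $J(\gamma,r)=0$ exactly when $\psi_\gamma'(1)=\mathrm E\phi_\gamma\log\phi_\gamma\le r$. This expectation increases strictly with $\gamma$. So $J(\gamma,r)$ is eventually zero for each $\gamma<\gamma_c$, and stays away from zero for each $\gamma>\gamma_c$. Since $J$ is monotone in $\gamma$ and $a\to0$, we get $D\sim\mu a/\gamma_c$. □

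## 3. GRID SEARCH WITH TWO-SIDED NOISE

If the output can be negative, a poor design may conceal rare, large losses, and some bound on the tails is needed. Write $\xi=X_{ij}-\alpha_i$ for the noise at a generic point.

**A2.** At every grid point, $\mathrm P(|\xi|>q(u))\le u$ for $0<u\le1$. Here $q$ is a known positive non-increasing function, and $u^{1/p}q(u)$ is non-decreasing for some $p\in(1,2]$.

Define
$$s(u)=\Big(u\int_0^1q(\max(u,v))^2dv\Big)^{1/2},\qquad \ell=\min(\log m,n),$$
$$\Delta_1=\frac\lambda n\,q\Big(\frac\lambda n\Big)+\frac\lambda\ell\,s\Big(\frac\ell n\Big).$$

**THEOREM 3.1.** *Let $0<\eta\le1/4$. There are positive constants $c_0$ and $C$, depending only on $p$ and $\eta$, such that the following hold for $k\le m/8$.*

i.) *There is a procedure, not depending on $k$, that reports an index $\hat I$ and a number $\hat L$ such that, under A2 and for $\lambda\le c_0n$,*
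$$\mathrm P\big(\alpha_{(k)}-C\Delta_1\le\hat L\le\alpha_{\hat I}\big)\ge1-\eta .$$

ii.) *If $\lambda\le n$, then every procedure has regret at least $\Delta_1/C$, with probability at least $1/2$, in some model satisfying A2.*

The three noise classes of [EG97] satisfy A2, as follows.

| Tails | $q(u)$ | Order of $s(u)$ | Order of $\Delta_1$ when $\ell\asymp n$ |
|---|---|---|---|
| Gaussian | $\sigma\sqrt{\log(e/u)}$ | $\sigma\sqrt u$ | $\sigma(\lambda/n)\sqrt{\log(en/\lambda)}$ |
| Exponential | $\sigma\log(e^2/u)$ | $\sigma\sqrt u$ | $\sigma(\lambda/n)\log(en/\lambda)$ |
| Stable, $1<\nu<2$ | $\sigma u^{-1/\nu}$ | $\sigma u^{1-1/\nu}$ | $\sigma(\lambda/n)^{1-1/\nu}$ |

The first term of $\Delta_1$ is the cost of concealed losses, which no increase of $m$ removes when $k/m$ is held fixed. The lower bound ranges over all laws obeying A2, not just a parametric family.

We shall use the following consequences of A2. The function $uq(u)$ is non-decreasing and at most $s(u)$. Changing the argument of $q$ or $s$ by a bounded factor changes its value by a bounded factor. Also, $|\xi|$ is stochastically dominated by $q(U)$, with $U$ uniform on $(0,1)$, and $q(v)\le(u/v)^{1/p}q(u)$ for $v\le u$. Therefore
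$$\mathrm E(|\xi|-q(u))_+\le\frac{uq(u)}{p-1},\qquad \mathrm E\min(|\xi|,q(u))^2\le\frac{s(u)^2}u. \tag{3.1}$$

PROOF OF THEOREM 3.1. For i.), we choose $\ell_0$ large, then $A$ large, and then $c_0$ small. Let $\chi(x)=\max(-\frac12,\min(x,\frac12))$. For each power of two $y$ in $[2,2c_0n]$, put
$$B=\frac{16}{p-1}\max\Big\{q\Big(\frac yn\Big),\ \frac n\ell s\Big(\frac\ell n\Big)\Big\},\qquad \delta_y=\frac{4AyB}n,$$
$$W_i(t)=\prod_{j=1}^n\Big(1+\chi\Big(\frac{X_{ij}-t}B\Big)\Big).$$
Each $W_i$ decreases continuously from $(3/2)^n$ to $2^{-n}$. Let $T_y$ be the largest root of $\sum_iW_i(t)=me^{-Ay}$, and draw $I_y$ with probabilities proportional to $W_i(T_y)$. Report $\hat L=\max_y(T_y-\delta_y)$ and the corresponding index.

Let $Y=\chi(\xi/B)$. The function $\chi^2$ is 1-Lipschitz. Using (3.1) with $u=y/n$ and with $u=\ell/n$, we find
$$|\mathrm EY|\le\frac y{16n},\qquad \mathrm EY^2\le\Big(\frac1{256}+\frac1{16}\Big)\frac\ell n\le\frac\ell{15n}. \tag{3.2}$$
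For small $c_0$ we have $\delta_y\le B/4$ and $\mathrm P(|\xi|\le B/4)\ge1/2$. So
$$\mathrm E\chi\big((\xi-\delta_y)/B\big)\le\mathrm EY-\delta_y/(2B),$$
and $\mathrm EW_i(\alpha_i+\delta_y)\le e^{(1-2A)y}$. Proposition 2.1 now gives
$$\mathrm P(\alpha_{\hat I}<\hat L)\le\sum_ye^{(1-A)y}\le\eta/2 .$$

Take the $y$ with $\lambda\le y<2\lambda$, so that $\delta_y\le C\Delta_1$. Let $G$ consist of the best $k$ points, and put $V_i=W_i(\alpha_i)$. Then $T_y\ge\alpha_{(k)}$ whenever
$$\sum_{i\in G}V_i\ge me^{-Ay}. \tag{3.3}$$
By (3.2) and the inequality $(1+Y)^{-1}\le1-Y+2Y^2$,
$$\mathrm EV_i\ge e^{-y},\qquad \frac{\mathrm EV_i^2}{(\mathrm EV_i)^2}\le e^{4\ell/15},\qquad \mathrm EV_i^{-1}\le e^{y+\ell}.$$

Suppose that $\log k\ge\ell/2$ and $\ell\ge\ell_0$. Chebyshev's inequality, applied to the variables $V_i/\mathrm EV_i$, shows that $\sum_GV_i\ge ke^{-y}/2\ge me^{-3y}$ except with probability $4e^{-7\ell/30}\le\eta/2$.

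Otherwise, either $\log m<2\lambda$, or $\ell<\ell_0$. In the latter case $\ell=\log m$, because $n\ge2/c_0\ge\ell_0$. So $\log m\le(2+\ell_0)y$ in both cases. For a single $i\in G$, Markov's inequality gives
$$\mathrm P(V_i<me^{-Ay})\le e^{(5+2\ell_0-A)y}\le\eta/2 .$$
Thus (3.3) holds with probability at least $1-\eta/2$, proving i.).

For ii.), let $Q$ be the uniform law on $[-1,1]$. Let $Z$ have a density $f\le2$ with respect to $Q$, and take the output to be
$$X=\frac{p-1}8\,\mathrm{sgn}(Z)\,q(|Z|). \tag{3.4}$$
With probability at least $1-u$ we have $|Z|\ge u/2$, and then $|X|\le q(u)/4$. Also $|\mathrm EX|\le pq(1)/4\le q(u)/2$. Hence A2 holds for every such $f$. We allow the procedure to see the $Z$'s. Under $Q$ the mean of $X$ is zero.

We apply Proposition 2.2 twice with $B=e^{\lambda/4}$, for which $Bk/(m-k)<1/4$. First let $P$ be $Q$ conditioned to avoid $(-w,0)$, where $w=\lambda/(4n)$. Then $L\le(1-w/2)^{-n}\le B$, and the mean under $P$ is at least $(p-1)wq(w)/16$. This yields the first term of $\Delta_1$.

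For the second term, put $u=\ell/n$ and $\rho(z)=\mathrm{sgn}(z)\,u\,q(\max(u,|z|))/s(u)$. Under $Q$,
$$|\rho|\le1,\qquad \mathrm E\rho=0,\qquad \mathrm E\rho^2=u,\qquad d:=\mathrm E\rho X\ge\frac{p-1}8s(u). \tag{3.5}$$
Let $P$ have density $1+\tau\rho$, with $\tau=\lambda/(20\ell)$. The mean of $X$ is then $\tau d$. Since $\mathrm E_Pe^\rho\le1+\mathrm E_P\rho+\mathrm E_P\rho^2\le e^{3u}$,
$$P^n(L>B)\le P^n\Big(\sum_j\rho(Z_j)>5\ell\Big)\le e^{-2\ell}.$$
If $\ell=n$, the middle probability is zero. So $kP^n(L>B)\le1/m\le1/8$ in every case. In both constructions a good point is selected with probability less than $1/2$, and we use the one with the larger mean. □

## 4. GRID SEARCH FOR THE MAXIMAL VALUE

The limit theorems of [EG97] concern the maximum itself. It can be estimated more accurately than it can be attained. Put
$$\Delta_2=\Big(\frac\lambda\ell\Big)^2s\Big(\frac\ell n\Big).$$

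**THEOREM 4.1.** *Let $0<\eta\le1/4$. There are positive constants $c_0$ and $C$, depending only on $p$ and $\eta$, such that the following hold for $k\le m/8$.*

i.) *There is an estimator $\hat\alpha$, not depending on $k$, such that, under A2 and for $\lambda\le c_0n$,*
$$\mathrm P\big(\alpha_{(k)}-C\Delta_2\le\hat\alpha\le\alpha_{(1)}\big)\ge1-\eta .$$

ii.) *If $\lambda\le n$, then every estimator falls outside $[\alpha_{(k)}-\Delta_2/C,\ \alpha_{(1)}+\Delta_2/C]$, with probability at least $1/4$, in some model satisfying A2.*

When $\ell\asymp n$, the order of $\Delta_2$ is $q(1)(\lambda/n)^2$ for every tail bound in A2. Suppose, for example, that a fraction $n^{-b}$ of the grid lies within $n^{-2}$ of $\max\alpha$, for a fixed $b>0$. Then $\max\alpha$ is estimated with error $O((\log n/n)^2)$, even if the noise has infinite variance.

PROOF. Let $\mathcal T_K$ denote the Chebyshev polynomial of degree $K$.

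For i.), let $\hat L$ come from Theorem 3.1, applied with $\eta/2$, and let $\ell_1$ be a large constant. We always have $\Delta_1\le2s(\ell/n)$. So $\hat L$ is already accurate enough if $\ell<\ell_1$ or $\lambda>\ell/4$. When $\ell<\ell_1$, put $\hat\alpha=\hat L$. Otherwise we construct two further lower bounds for $\alpha_{(1)}$.

Retain a uniformly chosen set of $M=\lceil e^{\ell/2}\rceil$ grid points. Put $H=\lfloor\ell/2\rfloor$. At each retained point, form $2H$ disjoint blocks of $\lfloor n/(2H)\rfloor$ replications. Let $u$ be the reciprocal of the block length, so that $u\asymp\ell/n$, and put $p'=(1+p)/2$.

We use the inequality $\mathrm E|\sum Y_j|^{p'}\le2\sum\mathrm E|Y_j|^{p'}$, valid for independent centered variables and $1\le p'\le2$ [BE65]. Split $\xi$ into its value clipped at $\pm q(u)$ and a remainder, and center both parts. By (3.1), the block average of the first part has $L^2$ norm at most $s(u)$. The remainder has $p'$-th moment at most $\int_0^uq^{p'}\le Cuq(u)^{p'}$, so its centered block average has $L^{p'}$ norm at most $Cuq(u)$. We may therefore fix $R=Cs(\ell/n)$ so that the error of each block mean has $L^{p'}$ norm at most $R/100$.

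Let $\tilde\alpha_i$ be a median of the first $H$ block means at point $i$. Except with probability $M2^H100^{-H/2}=M5^{-H}$, every retained point has $|\tilde\alpha_i-\alpha_i|\le R$. Condition on the retained set and on these blocks, and suppose that this event occurs. Put
$$z=\max_i\tilde\alpha_i,\qquad S=\{i:\tilde\alpha_i\ge z-3R\},\qquad y_i=\frac{\alpha_i-z}{4R}.$$
Then $z-R\le\alpha_{(1)}$, and $y_i\in[-1,1/4]$ for $i\in S$.

Subtract $z$ from the remaining block means and divide by $4R$. This gives independent variables $Y_{il}$, $i\in S$, with mean $y_i$ and $L^{p'}$ norm at most $2$. Put $\kappa=1-1/p'$ and $K=\lfloor\kappa\ell/8\rfloor\le H$. For $0\le j\le K$,
$$\hat m_j=\frac1M\sum_{i\in S}\prod_{l=1}^jY_{il}$$
is an unbiased estimate of the $j$-th moment of the measure $\nu_0=M^{-1}\sum_{i\in S}\delta_{y_i}$. Its error has $L^{p'}$ norm at most $2^{K+2}M^{-\kappa}$, and is zero for $j=0$. All these errors are therefore at most $7^{-K}$, except with probability $4K\,14^KM^{-\kappa}$.

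Let $t$ be the least number in $[-1,1]$ for which some positive measure $\nu$ on $[-1,t]$, of mass at most one, satisfies
$$\Big|\int y^jd\nu-\hat m_j\Big|\le7^{-K},\qquad 0\le j\le K.$$
The minimum is attained by compactness; if there is no such measure, put $t=-1$. Define
$$\hat\alpha=\max\{\hat L,\ z-R,\ z+4Rt\}.$$
Outside the exceptional events $\nu_0$ is feasible. Hence $t\le\max_Sy_i$, and $\hat\alpha\le\alpha_{(1)}$.

Now suppose that $\lambda\le\ell/4$. By Chebyshev's inequality, at least $Me^{-\lambda}/2$ of the best $k$ points are retained, except with probability $4e^{-\ell/4}$. If $\alpha_{(k)}\le z-2R$, then $\hat\alpha\ge\alpha_{(k)}$. Otherwise all these retained points belong to $S$, and they have $y_i\ge y^*:=(\alpha_{(k)}-z)/(4R)$. We need only consider $y^*>t$.

Let $f(y)=\mathcal T_K(1+y-t)$. It is bounded by one in absolute value on $[-1,t]$, and it increases to the right of $t$. The three-term recurrence shows that the absolute values of its coefficients sum to at most $7^K$. Consequently
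$$\tfrac12e^{-\lambda}f(y^*)-1\le\int f\,d\nu_0\le\int f\,d\nu+2\le3 .$$
Write $1+y^*-t=\cosh w$, which is at most $9/4$. Then $\cosh(Kw)\le8e^\lambda$, so $w\le3\lambda/K$ and $y^*-t\le w^2$. This gives
$$\alpha_{(k)}-\hat\alpha\le36R\lambda^2/K^2\le C\Delta_2 .$$
The three exceptional probabilities above total at most $\eta/2$ when $\ell_1$ is large. This proves i.).

For ii.), use the outputs (3.4) with densities $1+\tau\rho$, $|\tau|\le1$, whose means are $\tau d$. Put $K=\lceil7\ell\rceil$, $x=\cosh(\lambda/(4K))$ and $x_j=\cos(j\pi/K)$. Lagrange interpolation gives
$$f(x)=\sum_{j=0}^Kc_jf(x_j)$$
for polynomials of degree at most $K$, where $c_j$ has sign $(-1)^j$. Taking $f=1$ and $f=\mathcal T_K$ shows that $\sum c_j=1$ and $\sum|c_j|=\cosh(\lambda/4)$.

Normalize the measures $\sum c_j^+\delta_{x_j}$ and $\delta_x+\sum c_j^-\delta_{x_j}$, and map them by $v\mapsto(v-1)/2$. We obtain laws $\pi_0$ and $\pi_1$ for $\tau$ with the same first $K$ moments. The law $\pi_0$ is supported on $[-1,0]$. The law $\pi_1$ has mass at least $e^{-\lambda/4}$ at
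$$\tau^*=(x-1)/2\in\big[\lambda^2/(64K^2),\,1\big].$$

Draw the parameters of the $m$ points independently from $\pi_0$, or independently from $\pi_1$. Expand $\prod_j(1+\tau\rho(Z_j))$ and use the orthogonality implied by (3.5). The squared $L^2(Q^n)$ distance between the two resulting densities at one grid point is at most
$$4\sum_{K<j\le n}\binom nj\Big(\frac\ell n\Big)^j\le4e^{e\ell-K}\le4e^{-4\ell}.$$
The sum is empty if $\ell=n$. In every case, the two laws of the whole data set are therefore within total variation distance $1/m\le1/8$.

Under $\pi_0$ we have $\alpha_{(1)}\le0$. Under $\pi_1$, the number of points with parameter $\tau^*$ is binomial with mean at least $8^{3/4}k$. By Chebyshev's inequality, $\alpha_{(k)}\ge\tau^*d$ except with probability $0.34$.

Suppose that an estimator lies within $\tau^*d/3$ of $[\alpha_{(k)},\alpha_{(1)}]$ with probability greater than $3/4$ in every model. Comparing it with $\tau^*d/2$ gives a test between the two cases whose error probabilities total at most $1/4+1/4+0.34<7/8$. This contradicts the total variation bound. Since $\tau^*d/3\ge\Delta_2/C$, the proof is complete. □

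Independence across grid points is essential to these gains. If arbitrary coupling is allowed, the data may consist of $\lfloor m/k\rfloor$ independent samples, each repeated at $k$ or more points. The lower bounds of Theorems 3.1 and 4.1, applied to this smaller grid with $k=1$, then show that both errors have order at least $s(\lambda/n)$. Theorems 3.1 and 4.1 determine orders only; exact constants like that of Theorem 2.1 remain to be found for them.
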